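# Sharp convergence rate and cutoff for Jovanovski and Madras's Gibbs sampler on deep hierarchies with bounded balanced shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We study Jovanovski and Madras's Gibbs sampler for a hierarchy of $N$ gamma variables as $N\to\infty$. The shapes may vary arbitrarily from level to level, provided that, after a one-parameter adjustment to the data, they stay in a compact subinterval of $(0,\infty)$. We determine the relaxation time $t_{\rm rel}$ up to a factor $1+o(1)$. We also prove that the worst-case total variation distance, over starting points within logarithmic distance $R$ of the center of the posterior, has cutoff at $t_{\rm rel}\log(R/\sqrt N)$ when $\sqrt N\ll R\ll N\log N$. No exact eigen-solution is used. Its role is played by a problem of scale estimation, which also yields computable asymptotic bounds.

## 1. Introduction

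The Markov chains studied here are due to Jovanovski and Madras [10]. Let $N\ge3$ and $a_1,\dots,a_N,z_0,z_N>0$. Put $\alpha_i=a_i+a_{i+1}$, $u_0=z_0$ and $u_N=z_N$, and let $\Pi$ be the probability measure on $(0,\infty)^{N-1}$ with density proportional to

$$\prod_{i=1}^{N-1}u_i^{\alpha_i-1}\exp\Big(-\sum_{k=1}^N u_{k-1}u_k\Big).\tag{1.1}$$

This is the posterior when $U_N=z_N$, $(U_{k-1}\mid U_k)\sim\text{Gamma}(a_k,U_k)$ for $k=N,\dots,1$, and $U_0=z_0$ is observed. The full conditional of $u_i$ is $\text{Gamma}(\alpha_i,u_{i-1}+u_{i+1})$. Let $E_1$ redraw the odd coordinates and $E_0$ the even ones. One *sweep* of the sampler is $P=E_1E_0$. On centered $L^2(\Pi)$ functions of the even coordinates, $P$ is self-adjoint and nonnegative. Its norm $\rho$ is the convergence rate, and $t_{\rm rel}=1/(1-\rho)$.

Jovanovski and Madras obtained geometric bounds by one-shot coupling, under conditions that become more restrictive with the depth. Hobert and Khare [9] found much better bounds for $N=4$. They noted that there is no obvious eigen-solution, and left open whether their method extends to the deeper chains. In this paper we find both the relaxation time and the mixing time of the deep chains to leading order.

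The measure $\Pi$ is unchanged if $a_k$ is replaced by $b_k=a_k+(-1)^k\vartheta$. With $\psi$ the digamma function, exactly one $\vartheta$ makes all $b_k$ positive and

$$\sum_{k=1}^N(-1)^k\psi(b_k)=(-1)^N\log z_N-\log z_0 .$$

We call these $b_k$ the *balanced shapes*. All parameters may depend on $N$, and our standing assumption is

$$0<b_-\le b_k\le b_+<\infty\quad\text{for all }k\text{ and }N.\tag{A}$$

It holds if all $a_k$ equal a fixed $a$ and $|\log z_0|+|\log z_N|=O(N)$. It also holds for arbitrary $a_k$ in a compact subinterval of $(0,\infty)$, if $\log z_0$ is within $o(N)$ of its prior predictive mean. We use the coordinates

$$x_i=(-1)^i\log u_i-\log z_0-\sum_{k\le i}(-1)^k\psi(b_k),\qquad \|x\|=\max_i|x_i|,$$

so that $x_0=x_N=0$. Let $t_{\rm mix}(x,\varepsilon)$ be the least $n$ with $\|P^n(x,\cdot)-\Pi\|_{\rm TV}\le\varepsilon$, and let $t_{\rm mix}(R,\varepsilon)$ be its supremum over $\|x\|\le R$.

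The rate is governed by an estimation problem. For an interval of indices $B$, take independent $\xi_k\sim\text{Gamma}(b_k,1)$, $k\in B$, and define

$$\frac1{\mathcal I(B)}=\inf_{f,g}\operatorname{Var}\Big[\log\xi_k-f\big(\tfrac{\xi_i}{\xi_{i+1}}:i\text{ odd}\big)-g\big(\tfrac{\xi_i}{\xi_{i+1}}:i\text{ even}\big)\Big].$$

This does not depend on $k\in B$. It is the least variance of an equivariant estimator of a common log-scale that uses the odd and even ratios additively. With $\mathcal I(\emptyset)=0$, put

$$w_i=\mathcal I([1,i])-\mathcal I([1,i-1]),\qquad \Lambda(w)=\max_{f_0=f_N=0}\frac{\sum_i w_if_i^2}{\sum_k(f_k-f_{k-1})^2/\psi'(b_k)} .$$

Our main result, Theorem 5.1, says that under (A), for $\sqrt N\ll R\ll N\log N$ and every $\varepsilon\in(0,1)$,

$$t_{\rm rel}\sim\Lambda(w),\qquad t_{\rm mix}(R,\varepsilon)\sim t_{\rm rel}\,\log\frac R{\sqrt N}.\tag{1.2}$$

The right side does not involve $\varepsilon$, so there is cutoff. No periodicity or ergodicity of the shapes is needed. For example, let all $a_k=1$, $z_N=1$ and $\sqrt N\ll|\log z_0|\ll N$, and start from $u=(1,\dots,1)$. The number of sweeps required is asymptotic to

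$$\frac{\kappa N^2}{\pi^2}\log\frac{|\log z_0|}{\sqrt N},$$

where $\kappa$ is a constant with $1.27<\kappa<1.65$.

The closest earlier theorem is that of Caputo, Labbé and Lacoin [4], who found the gap and proved cutoff for the single-site Gibbs sampler of a bridge with identically distributed log-concave increments. There the mean solves an exact linear equation. The same is true for Gaussian hierarchies [17] and for the inhomogeneous interchange process [15]. In our chain the mean satisfies no such equation, even for equal shapes: the system is *non-gradient*. The general cutoff criterion of [14] needs Poincaré inequalities for the laws out of equilibrium, which we do not have, and it does not locate the cutoff. We borrow the entropy production estimate of [8] and the philosophy of Varadhan's non-gradient method [16]. Finite-volume versions of that method, with localization by conditional expectations, were developed in [7] and [6].

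Unlike the bound in [9], our results are asymptotic. We obtain no rate of convergence in (1.2) and no sharp cutoff window. Some upper restriction on $R$ is necessary, as Proposition 5.3 shows.

Section 2 contains coarse bounds. Section 3 develops the substitute for an eigen-solution, and Section 4 uses it to derive a heat equation. The main theorem is proved in Section 5. Section 6 compares the constant with that of [4].

## 2. Coarse bounds on the distance to stationarity

Throughout we assume (A) and write $R=K\sqrt N$. Constants $c,C$ may change from line to line. In Sections 2 and 3 they depend only on $b_\pm$ unless otherwise stated. Put

$$\xi_k=u_{k-1}u_k,\qquad \eta_k=x_k-x_{k-1}=(-1)^k(\log\xi_k-\psi(b_k)),\qquad G_i=\xi_i+\xi_{i+1}.$$

Let $\nu$ make the $\xi_k$ independent $\text{Gamma}(b_k,1)$ variables. The $\eta_k$ are then centered and log-concave with variances $\psi'(b_k)$, and $\Pi=\nu(\,\cdot\mid\sum\eta_k=0)$. Updating site $i$ preserves $\eta_i+\eta_{i+1}$ and replaces $G_i$ by a fresh $\text{Gamma}(\alpha_i,1)$ variable.

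The new $x_i$ has nonnegative partial derivatives in $x_{i\pm1}$, and they sum to one. So, if all copies of the chain use the same gamma variables, then for every constant $h\ge0$,

$$x\le y+h\quad\Longrightarrow\quad X^x_n\le X^y_n+h\ \text{ for all }n.\tag{2.1}$$

A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/8$ at $0$ [12, Lemma 5.5]. Applying this to sums of the $\eta_k$ gives

$$\Pi\le C\nu\quad\text{on events determined by at most }3N/4\text{ of the }\eta_k.\tag{2.2}$$

The maximal form of Bernstein's inequality, applied to each half of an interval, now yields

$$\Pi\Big(\max_{k\le i\le k+m}|x_i-x_k|\ge R\Big)\le Ce^{-cR^2/(m+R)}.\tag{2.3}$$

The next lemma is an instance of the shifting argument of [5] and [1].

**Lemma 2.1.** — *If $n\ge4\|x-y\|$, then $(P^nf(x))^2\le e^{2b_+N\|x-y\|^2/n}\,P^n(f^2)(y)$.*

*Proof.* — If two gamma densities $g,\tilde g$ have shape $\alpha$ and rates in ratio $e^d$, with $|d|\le1/4$, then
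$$\int g^2/\tilde g=\big(1-(1-e^{-d})^2\big)^{-\alpha}\le e^{2\alpha d^2}.$$
Multiplying over the odd sites and using Cauchy–Schwarz proves the case $n=1$.

In general it suffices to treat bounded continuous $f\ge0$. Put $f^{[r]}(y)=\max_{\|z-y\|\le r}f(z)$ and $\delta=\|x-y\|/n$. By (2.1), $(Pf)^{[r]}\le P(f^{[r]})$. With the case $n=1$, this gives
$$\big((Pf)^{[r+\delta]}\big)^2\le e^{2b_+N\delta^2}P\big((f^{[r]})^2\big).$$
Now iterate $n$ times. □

Fix $K_1\ge1$ with $\Pi(\|x\|\le K_1\sqrt N)\ge1/2$, and average over $y$ in this ball. For $K\ge K_1$, $\|x\|\le R$ and $n\ge8R$,

$$(P^nf(x))^2\le2e^{8b_+NR^2/n}\,\Pi(f^2).\tag{2.4}$$

By (2.3), if $T_0$ is a large constant and $n\ge T_0N(N+R)$, it follows that

$$\mathbb P\big(\|X^x_n\|>R/2\big)\le Ce^{-cR^2/(N+R)}.\tag{2.5}$$

Let $|x|$ be the maximum of $|x_i|$ over even $i$. The following is proved by the Lyapunov method of [2].

**Proposition 2.2.** — *The constant $T_0$ can be chosen so that, for $K\ge K_1$, $n\ge T_0N(N+R)$ and every $f\in L^2(\Pi)$ depending on the even coordinates,*
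$$\Pi(fP^nf)\le Ce^{-cK}\Pi(f^2)+Ce^{cK}\Pi(f^2;|x|\le R).\tag{2.6}$$
*Moreover $t_{\rm rel}\le CN^2$ for all $N\ge3$.*

*Proof.* — Let $V=e^{2c|x|/\sqrt N}$, with $c$ so small that $\Pi(V^4)\le C$. Apply (2.4) to $V1_{\{\|x\|>R/2\}}$ and use (2.3). For large $T_0$ we get $P^nV\le Ce^{cK}$ on $\{|x|\le R\}$. If $|x|>R$, compare $x$ with its truncation to $[-R,R]$ by (2.1). This gives $P^nV\le Ce^{-cK}V$. Reversibility and
$$2f(x)f(y)\le f(x)^2\,V(y)/V(x)+f(y)^2\,V(x)/V(y)$$
give $\Pi(fP^nf)\le\Pi(f^2P^nV/V)$, and (2.6) follows.

Now fix $K$ so that the first coefficient in (2.6) is at most $1/2$, and take $n=\lceil T_0N(N+R)\rceil\le CN^2$. Put $\mathcal E=\Pi(f(f-P^nf))$. Then $\Pi((f-P^nf)^2)\le\mathcal E$ and $\Pi(P^n(f^2)-(P^nf)^2)\le2\mathcal E$. So there is a $y$ with $|y|\le R$ such that, after subtracting the constant $P^nf(y)$ from $f$, we have $P^n(f^2)(y)\le4\mathcal E$.

Lemma 2.1 gives $(P^nf)^2\le C\mathcal E$ on $\{|x|\le R\}$, hence $\Pi(f^2;|x|\le R)\le C\mathcal E$. By (2.6), $\Pi(f^2)\le C\mathcal E$. Thus $1-\rho^n\ge c$. □

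Finally, (2.4) shows that for $N\ge8$, $K_1\le K\le\sqrt N$ and $\|x\|\le R$,

$$\|P^{N^2+n+1}(x,\cdot)-\Pi\|_{\rm TV}\le e^{CK^2}\rho^n.\tag{2.7}$$

## 3. A substitute for an exact eigen-solution

In this section $B$ is an interval of indices, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\nu)$. Site $i$ is *interior* to $B$ if $i,i+1\in B$. We then call $\{i,i+1\}$ a *$p$-pair*, where $p$ is the parity of $i$.

Let $\mathcal S_p$ consist of the $L^2$ functions of the sums $\eta_i+\eta_{i+1}$ over $p$-pairs. Let $\mathcal F_p\supset\mathcal S_p$ consist of those that may also depend on the unpaired end variables. The projection $E_p^B$ onto $\mathcal F_p$ redraws the interior sites of parity $p$. Define

$$\mathcal A(B)=\overline{\mathcal F_0+\mathcal F_1}\cap(\mathcal S_0+\mathcal S_1)^\perp,\qquad \Xi_B=\sum_{k\in B}(\xi_k-b_k).$$

It will turn out that, to first order, the local laws after odd and even half-sweeps differ by an element of $\mathcal A(B)$.

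Write $f^W=\nu(f\mid\eta_k,k\in W)$. If $\Omega\in\mathcal A(B)$, then $\Omega^W\in\mathcal A(W)$ for every subinterval $W$. Also
$$v(\Omega):=\langle\Omega,\log\xi_k\rangle=\langle\Omega,\log G_i\rangle$$
does not depend on $k\in B$ or on the interior site $i$.

Let $U$ be the component of $\log\xi_k$ orthogonal to $\mathcal S_0+\mathcal S_1$. Taking $k$ to be an end index shows that $U\in\mathcal A(B)$. Since $\Xi_B$ is independent of all ratios, $\langle U,\Xi_B\rangle=\operatorname{Cov}(\log\xi_k,\xi_k)=1$. Hence $\Omega_*=\mathcal I(B)U$ satisfies

$$v(\Omega_*)=1,\qquad\|\Omega_*\|_2^2=\langle\Omega_*,\Xi_B\rangle=\mathcal I(B).\tag{3.1}$$

Inverse-variance weighting shows that $\mathcal I$ is superadditive, and $\mathcal I(\{i,i+1\})=1/\psi'(\alpha_i)$. Averaging over the two pairings, and applying Cauchy–Schwarz to $\langle U,\Xi_B\rangle=1$, we get

$$\sum_{i\text{ interior}}\frac1{2\psi'(\alpha_i)}\le\mathcal I(B)\le\sum_{k\in B}b_k.\tag{3.2}$$

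Given $\Sigma=\sum_{k\in B}\eta_k$, the law of the block is of the form (1.1). Its balanced shapes are $b_k+(-1)^k\vartheta$, where
$$\sum_{k\in B}(-1)^k\big[\psi(b_k+(-1)^k\vartheta)-\psi(b_k)\big]=\Sigma .$$
They depend continuously on $(b,\Sigma)$, and lie in $[b_-/2,2b_+]$ when $|\Sigma|\le c_1|B|$ for a small constant $c_1$.

**Lemma 3.1.** — *Let $|B|\ge3$, and let $0\le\zeta\le1$ be a function of $\Sigma$. Suppose that where $\zeta>0$ the conditional balanced shapes lie in a given compact subinterval of $(0,\infty)$. Then every $\Omega\in\overline{\mathcal F_0+\mathcal F_1}$ satisfies $\zeta\Omega=A_0-A_1$ with $A_p\in\mathcal F_p$ and $\|A_p\|_2\le C|B|\,\|\Omega\|_2$. Here $C$ depends only on that interval.*

*Proof.* — Functions of $\Sigma$ lie in both spaces, so we may center everything conditionally on $\Sigma$. The conditional maximal correlation between $\mathcal F_0$ and $\mathcal F_1$ is the square root of the block's convergence rate. By Proposition 2.2, conditionally centered $A_p\in\mathcal F_p$ therefore satisfy
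$$\|\zeta A_0\|_2^2+\|\zeta A_1\|_2^2\le C|B|^2\|\zeta(A_0-A_1)\|_2^2 .$$
Apply this to a sequence approximating $\Omega$, and to its differences. □

The next theorem is the key step. It relates the force $\Xi_B$ to the velocity $v$, uniformly over all sequences of shapes in $[b_-,b_+]$. We write $\sigma_k=(-1)^k(\xi_k-b_k)$, so that $\partial_k^*=\sigma_k-\partial_k$ is the adjoint of $\partial_k=\partial/\partial\eta_k$.

**Theorem 3.2.** — *There are numbers $\gamma_\ell\to0$, depending only on $b_\pm$, such that for $|B|=\ell$ and $\Omega\in\mathcal A(B)$,*
$$\big|\langle\Omega,\Xi_B\rangle-\mathcal I(B)\,v(\Omega)\big|\le\gamma_\ell\sqrt\ell\,\|\Omega\|_2 .$$

*Proof.* — Subtracting the orthogonal projection $v(\Omega)\Omega_*$, we may assume $v(\Omega)=0$. Then $\Omega\perp\eta_k$ for all $k$. Let $\Omega=\sum_S\Omega_S$ be the Hoeffding decomposition, and call $\max S-\min S+1$ the *span* of $S$.

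Let $m\le L$, and let $W\subset B$ be an interval of length $6L$. Let $W_n$ be the concentric interval of length $2n$. Put $a=\|\Omega^W\|_2$, and let $a'$ be the norm of the part of $\Omega^W$ with spans exceeding $m$. In Steps 1–3 we show that

$$\langle\Omega,\Xi_{W_L}\rangle^2\le CL\big(aa'+(m/L)^{1/4}a^2\big).\tag{3.3}$$

*Step 1: a boundary identity.* Put $\zeta_n=\big(1-|\sum_{W_n}\eta_k|/(c_1L)\big)_+$. By Lemma 3.1 on $W$, we have $\zeta_{3L}\Omega^W=A_0-A_1$ with $\|A_p\|_2\le CLa$.

For each $n$ there is a parity $p$ such that $W_{n-1}$ is a union of $p$-pairs and $W_n$ is a union of $(1-p)$-pairs. Then $A_p^{W_{n-1}}\in\mathcal S_p$ and $A_{1-p}^{W_n}\in\mathcal S_{1-p}$, so both are orthogonal to $\Omega$. Consequently
$$\langle\Omega^{W_n},A_0-A_1\rangle=(-1)^p\langle\Omega^{W_n}-\Omega^{W_{n-1}},A_p\rangle .$$
Summing gives

$$\sum_{L<n\le2L}\langle\Omega^{W_n},\zeta_{3L}\Omega^W\rangle=\langle\Phi_0,A_0\rangle-\langle\Phi_1,A_1\rangle,\tag{3.4}$$

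where each $\Phi_p$ is a sum of distinct components $\Omega_S$ with $S\subset W_{2L}$. Those with span exceeding $m$ contribute at most $CLaa'$.

*Step 2: short spans.* Let $f$ be the rest of $\Phi_p$, and write $f=\sum f_k$ by grouping the components with $\max S=k$. Each $f_k$ is centered in $\eta_k$. A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [3]. So $f_k=\partial_k^*h_k$, where $h_k$ depends on $\eta_{k-m+1},\dots,\eta_k$ and $\|h_k\|_2\le C\|f_k\|_2$. Moreover $\nu(h_k)=\langle f_k,\eta_k\rangle=0$.

For $0\le d\le L$ put $\Psi_d=\sum_k\partial_{k+d}^*h_k$. Thus $\Psi_0=f$, and $\Psi_d=\sum_k\sigma_{k+d}h_k$ for $d\ge1$. The terms of each sum are martingale differences, so every subsum has norm at most $Ca$.

Integration by parts shows that $(\partial^*_{k+d}-\partial^*_{k+d+1})h_k$ is orthogonal to $\mathcal F_q$, where $q$ is the parity of $k+d$. Its inner product with $A_p$ is therefore zero if $q=p$, and equals its inner product with $A_p-A_{1-p}$ otherwise. Since $\|A_0-A_1\|_2\le a$,
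$$|\langle\Psi_d-\Psi_{d+1},A_p\rangle|\le Ca^2\qquad(0\le d<L).$$

The functions $\Psi_m,\Psi_{2m},\dots$ are orthogonal, because $h_k$ and $h_{k'}$ are independent and centered for $|k-k'|\ge m$. Replacing $f$ by the average of the first $M=\lfloor\sqrt{L/m}\rfloor$ of them gives
$$|\langle f,A_p\rangle|\le C\big(Mm+LM^{-1/2}\big)a^2\le CL(m/L)^{1/4}a^2 .$$

*Step 3: removing $\zeta$.* We have $|\zeta_{3L}-\zeta_n|\le C|\sum_{W\setminus W_n}\eta_k|/L$, and this bound is independent of $\Omega^{W_n}$. Hence the $n$th term on the left of (3.4) is at least $\|\zeta_n\Omega^{W_n}\|_2^2-CL^{-1/2}a^2$. So, for some $n\in(L,2L]$,
$$\|\zeta_n\Omega^{W_n}\|_2^2\le C\big(aa'+(m/L)^{1/4}a^2\big).$$
Also $\|\Xi_{W_L}\|_2\le C\sqrt L$, and fourth moments give $\|(1-\zeta_n)\Xi_{W_L}\|_2\le C$. This proves (3.3).

*Step 4: choosing the scale.* Fix an integer $q\ge1$. Among the choices $m=(6q)^j$, $L=qm$, $0\le j<q$, there is one for which the spans in $(m,6L]$ carry at most a fraction $1/q$ of $\|\Omega\|_2^2$. Tile $B$, apart from $O(L)$ indices, by the middle thirds of windows $W\subset B$. Each $S$ lies in at most three windows. By (3.3) and Cauchy–Schwarz,
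$$|\langle\Omega,\Xi_B\rangle|\le C\big(q^{-1/8}\sqrt\ell+(6q)^{q/2}\big)\|\Omega\|_2 .$$
Let $q$ grow slowly with $\ell$. □

We may assume $\gamma_\ell\ge\ell^{-1/2}$. Split any interval $B$ into blocks $B_j$ of length $\ell$ and a shorter remainder. Apply the theorem to each $\Omega_*^{B_j}$, and use (3.1) and $\sum_j\|\Omega_*^{B_j}\|_2^2\le\mathcal I(B)$. This shows that $\mathcal I$ is nearly additive:

$$\Big|\mathcal I(B)-\sum_j\mathcal I(B_j)\Big|\le C\gamma_\ell|B|+C\sqrt{\ell|B|}.\tag{3.5}$$

We next transfer Theorem 3.2 to probability measures on a block, which we identify with their Lebesgue densities.

**Lemma 3.3.** — *Fix $B$ with $|B|=\ell\ge3$. Let shapes $b^{(j)}\to b$ in $[b_-,b_+]^B$ have product laws $\nu_j,\nu$. Suppose that $\Omega_j$ is bounded in $L^2(\nu_j)$ and that its distance from $\mathcal F_0+\mathcal F_1$ in that space tends to $0$. Then every weak limit of $\sqrt{\nu_j}\,\Omega_j$ in Lebesgue $L^2$ is $\sqrt\nu\,\Omega$ with $\Omega\in\overline{\mathcal F_0+\mathcal F_1}$. Moreover*
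$$\limsup_j|\mathcal I_j(B)-\mathcal I(B)|\le C\gamma_\ell\,\ell.\tag{3.6}$$

*Proof.* — We may assume $\Omega_j\in\mathcal F_0+\mathcal F_1$. For fixed $s$, Lemma 3.1 gives $1_{\{|\Sigma|\le s\}}\Omega_j=A_{0,j}-A_{1,j}$ with bounded norms. Membership of $\mathcal F_p$ is expressed by the distributional equations $(\partial_i-\partial_{i+1})A=0$ over $p$-pairs. These pass to weak limits, since $\nu_j\to\nu>0$ locally uniformly. Letting $s\to\infty$ proves the first claim.

Apply it to the functions $\Omega_*$ of $\nu_j$. A weak limit lies in $\mathcal A(B)$, and satisfies $v(\Omega)=1$, $\|\Omega\|_2^2\le b_+\ell$ and $\langle\Omega,\Xi_B\rangle=\lim\mathcal I_j(B)$ along the subsequence. Theorem 3.2 gives (3.6). □

Let $\beta$ be truncation to a compact subinterval of $(0,\infty)$. Choose the subinterval so large, depending on $\ell$, that $G_i-\beta(G_i)$ and $\log G_i-\log\beta(G_i)$ always have norm at most $1/\ell$. Put
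$$r_B=\mathcal I(B)/\ell,\qquad F_B=\sum_{i\text{ interior}}\Big(\tfrac12\beta(G_i)-r_B\log\beta(G_i)\Big).$$
For $\Omega\in\mathcal A(B)$, the number $\langle\Omega,F_B\rangle$ is within $C\|\Omega\|_2$ of $\langle\Omega,\Xi_B\rangle-\mathcal I(B)v(\Omega)$. Thus

$$|\langle\Omega,F_B\rangle|\le C\gamma_\ell\sqrt\ell\,\|\Omega\|_2.\tag{3.7}$$

Let $\mathsf h(\mu,\mu')^2=\int(\sqrt\mu-\sqrt{\mu'})^2$. This is at most the relative entropy $H(\mu\,|\,\mu')$.

**Proposition 3.4.** — *For each $\ell\ge3$ there is $\delta=\delta(\ell,b_\pm)>0$ with the following property. Let $\mu^0,\mu^1$ be laws on a block $B$ of length $\ell$, and let $d>0$. Suppose that, for $p=0,1$,*

1. *$\mathsf h(\mu^0,\mu^1)\le d$;*
2. *$\mathsf h(\mu^p,\nu)\le\delta$;*
3. *$\mathsf h(\mu^p,\mu^pE_p^B)\le\delta d$;*
4. *$|(\mu^1-\mu^0)(f)|\le\delta d\sup|f|$ for all $f\in\mathcal S_p$.*

*Then $|(\mu^1-\mu^0)(F_B)|\le C\gamma_\ell\sqrt\ell\,d$.*

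*Proof.* — Consider a sequence of counterexamples with $\delta_j\to0$. Put $\Omega_j=(\sqrt{\mu^1_j}-\sqrt{\mu^0_j})/(d_j\sqrt{\nu_j})$. Pass to a subsequence along which the shapes converge, $r_B^{(j)}\to r'$, and $\sqrt{\nu_j}\Omega_j\to\sqrt\nu\,\Omega$ weakly. By 1, $\|\Omega\|_2\le1$. By 2, for every bounded $f$,
$$(\mu^1_j-\mu^0_j)(f)/d_j\to2\langle\Omega,f\rangle .$$
By 3, 4 and Lemma 3.3, $\Omega\in\mathcal A(B)$.

By (3.6), replacing $r_B$ by $r'$ changes $F_B$ by a function of variance at most $C\gamma_\ell^2\ell$. So (3.7) bounds the limit of $|(\mu^1_j-\mu^0_j)(F_B^{(j)})|/d_j$ by $C\gamma_\ell\sqrt\ell$. This is a contradiction if the constant in the statement is large enough. □

## 4. A heat equation for moderate displacements

By (3.2), (3.5) and the Arzelà–Ascoli theorem, every sequence of depths has a subsequence along which, uniformly in $y\in[0,1]$,

$$\frac1N\sum_{k\le Ny}\psi'(b_k)\to\int_0^y\chi,\qquad\frac1N\,\mathcal I([1,Ny])\to\int_0^y r,\tag{4.1}$$

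with $\chi$ and $r$ bounded away from $0$ and $\infty$. We work along such a subsequence.

Put $(f,g)=\int_0^1fgr$. Let $\Gamma f$ be the solution $m$ of $-(m'/\chi)'=rf$ with $m(0)=m(1)=0$. The operator $\Gamma$ is positive definite, and its kernel is continuous and positive on $(0,1)^2$. So it has an orthonormal basis of eigenfunctions $\phi_j$, with eigenvalues $1/\lambda_j$, where $\lambda_1<\lambda_2\le\cdots$ and $\phi_1>0$ on $(0,1)$. Put $\mathcal T_tf=\sum_je^{-\lambda_jt}(f,\phi_j)\phi_j$. Since $\Gamma$ maps $L^2$ boundedly into $C[0,1]$, in the supremum norm

$$\|\mathcal T_tf-e^{-\lambda_1t}(f,\phi_1)\phi_1\|\le Ce^{-\lambda_2t}\|f\|\qquad(t\ge1).\tag{4.2}$$

Let $\hat x$ be the piecewise linear function with $\hat x(i/N)=x_i$. Let $\mathbb P_\mu$ be the law of the chain of *half*-sweeps started from $\mu$.

**Proposition 4.1.** — *Fix an integer $T\ge1$, and let $1\le K\ll\sqrt N$. Let $Q$ be a law on trajectories of $2TN^2$ half-sweeps, with marginals $\mu_s$. If $H(\mu_0\,|\,\Pi)=O(K^2)$ and $H(Q\,|\,\mathbb P_{\mu_0})=o(K^2)$, then*
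$$\|\mu_{2TN^2}(\hat x)-\mathcal T_T\,\mu_0(\hat x)\|=o(R).$$

*Proof.* — Fix $t\in(0,T]$ and $n=\lfloor tN^2\rfloor$. Let $\mu^p$ be the average of the $\mu_s$ over $1\le s\le2n$ of parity $p$. Put
$$\omega=\mu^1-\mu^0,\quad\bar\mu=\tfrac12(\mu^0+\mu^1),\quad\theta_k=\bar\mu(\sigma_k),\quad\Delta_i=\mu_{2n}(x_i)-\mu_0(x_i).$$
Constants $C$ may depend on $t$ and on the entropy bound, but not on the auxiliary parameters $\ell,\tau,M$. The symbols $O$ and $o$ refer to $N\to\infty$ with those parameters fixed.

*Step 1: entropy bounds.* Read the index of $E_s$ modulo $2$. Since $Q\ll\mathbb P_{\mu_0}$, we have $\mu_{s-1}E_s=\mu_sE_s$. The chain rule and convexity give $\sum_sH(\mu_s|\mu_sE_s)=o(K^2)$. Also
$$H(\mu_{s-1}|\Pi)-H(\mu_s|\Pi)=H(\mu_{s-1}|\mu_{s-1}E_s)-H(\mu_s|\mu_sE_s).$$
Summing over $s$ and using convexity again,

$$H(\mu_s|\Pi)\le CK^2,\quad H(\mu^p|\mu^pE_{1-p})\le CK^2/N^2,\quad H(\mu^p|\mu^pE_p)=o(K^2/N^2).\tag{4.3}$$

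Write $\mu_W$ for the law of $(\eta_k)_{k\in W}$. For disjoint intervals $W$ of bounded length,

$$\sum_WH((\mu_s)_W|\nu_W)\le CK^2,\qquad\sum_WH(\mu_W|\mu_WE_p^W)\le H(\mu|\mu E_p).\tag{4.4}$$

The first bound follows from (2.2), applied to the left and right two thirds, and superadditivity of entropy relative to a product measure. The second holds for every $\mu$. Redrawing only the sites interior to the intervals decreases the right side. One then conditions on all other sites and uses superadditivity and convexity.

Suppose $g$ has mean zero, variance at most $\tau^2$ and a bounded exponential moment under $\mu'$. Then $\log\mu'(e^{\lambda g})\le\lambda^2\tau^2$ for small $|\lambda|$, and the entropy inequality gives
$$|\mu(g)|\le2\tau\sqrt{H(\mu|\mu')}+O(H(\mu|\mu')).$$
Take $J$ functions $g_k$ depending on intervals of bounded length, with each index covered at most $D$ times. If they satisfy these conditions uniformly under $\nu$, then

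$$\sum_k|\mu_s(g_k)|\le C\tau K\sqrt{DJ}+O(K^2).\tag{4.5}$$

If instead each satisfies them under the redrawing of one interior site, uniformly in the other coordinates, then

$$\sum_k|\mu^p(g_k)|\le C\tau K\sqrt{DJ}/N+O(K^2/N^2).\tag{4.6}$$

When all those sites have parity $p$, the constant $C$ in (4.6) improves to $o(1)$. Note that $K^2=o(R)$ and $K/\sqrt N=R/N$.

*Step 2: force and velocity.* Cut $[1,N]$ into blocks $B$ of length $\ell$ and a remainder. Put $r_i=r_B$ for $i\in B$ and $r_i=1$ on the remainder. Set
$$d_B^2=\mathsf h(\mu^0_B,\mu^1_B)^2+K^2/N^3 .$$
Under $\mu'=\mu^0E_0=\mu^1E_0$, the even sites are independent given the odd ones, and each site affects at most two blocks. Hence $\sum_BH(\mu^p_B|\mu'_B)\le2H(\mu^p|\mu')$, and so $\sum_Bd_B^2\le CK^2/N^2$.

Apply Proposition 3.4 with $d=d_B$. Condition 1 is immediate. A function in $\mathcal S_p$ is unchanged by half-sweeps of parity $p$, so $|\omega(f)|\le2\sup|f|/n$, and condition 4 holds for large $N$. By (4.3) and (4.4), conditions 2 and 3 fail on only $o(N)$ blocks. On those blocks $\omega(F_B)=O(d_B)$, since $F_B$ is bounded. By Cauchy–Schwarz,
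$$\sum_B|\omega(F_B)|\le(C\gamma_\ell+o(1))R/N .$$

Use (4.6) with $\tau=C/\ell$ to remove the truncation. Use it again for the at most $N/\ell+\ell$ sites below $k$ that are not interior to a block contained in $[1,k]$. We obtain

$$\max_k\Big|\sum_{i<k}\omega\big(\tfrac12G_i-r_i\log G_i\big)\Big|\le(C\gamma_\ell+o(1))R/N .$$

Since $(-1)^i(G_i-\alpha_i)=\sigma_i-\sigma_{i+1}$, we have, with $p$ the parity of $i$,
$$\tfrac12\omega(G_i)=\theta_i-\theta_{i+1}-(-1)^i\mu^p(G_i-\alpha_i).$$
The last terms have total absolute value $o(R/N)$, by the improved form of (4.6).

An update of site $i$ changes $\log G_i$ by $(-1)^i$ times the change in $x_i$. Hence $n\,\omega(\log G_i)=-\Delta_i$ for even $i$. For odd $i$ there is the extra term $(\mu_0-\mu_{2n})(\log G_i)$. By (4.5) these total $O(N)$, which is negligible after division by $n$. Therefore

$$\max_k\Big|\theta_k-\theta_1-\frac1n\sum_{i<k}r_i\Delta_i\Big|\le(C\gamma_\ell+o(1))R/N.\tag{4.7}$$

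*Step 3: force and slope.* We claim that

$$\max_k\Big|\bar\mu(x_k)-\sum_{j\le k}\psi'(b_j)\theta_j\Big|=o(R).\tag{4.8}$$

We must bound the partial sums of $\bar\mu(f_j)$, where $f_j=\eta_j-\psi'(b_j)\sigma_j$. The $L^2$ solution $h$ of $\partial_j^*h=\eta_j$ is smooth and has mean $\psi'(b_j)$. Multiply it by a slowly varying compactly supported cutoff, and center it. For any $\tau>0$ this gives centered functions $h_j(\eta_j)$ with
$$\|h_j\|_2\le C,\qquad\|f_j-\partial_j^*h_j\|_2\le\tau,$$
and with $h_j,h_j'$ bounded uniformly in $j$ and $N$.

By (4.5), replacing $f_j$ by $\partial_j^*h_j$ costs $(C\tau+o(1))R$. Each $(\partial^*_{j+d}-\partial^*_{j+d+1})h_j$ is centered under the redrawing of site $j+d$, and is $O(1+G_{j+d})$. So, by (4.6), replacing $\partial_j^*h_j$ by $M^{-1}\sum_{d=1}^M\sigma_{j+d}h_j$ costs $O(R/N)$.

Group these last functions in runs of $M$ consecutive $j$. The products $\sigma_{j+d}h_j$ are orthogonal under $\nu$, so each group has variance at most $C$. By (4.5) the groups contribute $(CM^{-1/2}+o(1))R$, and the $O(M)$ leftover terms contribute $O(K^2)$. Letting $M\to\infty$ and $\tau\to0$ proves (4.8).

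*Step 4: the limit.* Put $m_N(t)=\mu_{\lfloor2tN^2\rfloor}(\hat x)/R$. By (4.5),
$$|m_N(t)(y)-m_N(t)(z)|\le C|y-z|^{1/2}+o(1),$$
uniformly in $t$. As a half-sweep fixes every other site, it changes the mean profile by $o(R)$. Take any subsequence along which $m_N(t)-m_N(0)\to\Delta$ and $\int_0^tm_N\to m$ uniformly. Then $\bar\mu(\hat x)/R\to m/t$.

By (3.5), (4.1) and (4.7), letting $\ell\to\infty$ after $N$,
$$\frac NR\big(\theta_{\lceil Ny\rceil}-\theta_1\big)\to\frac1t\int_0^yr\Delta\quad\text{uniformly in }y>0.$$
By (4.8) at $k=N$, the sequence $N\theta_1/R$ converges. Now (4.8) gives $(m'/\chi)'=r\Delta$, that is, $m=-\Gamma\Delta$.

It follows that $y_N(t)=(m_N(t),\phi_j)$ satisfies
$$y_N(t)-y_N(0)+\lambda_j\int_0^ty_N\to0$$
for each $t$, and the left side is uniformly bounded. Solving this linear equation and using dominated convergence gives $y_N(T)-e^{-\lambda_jT}y_N(0)\to0$. Thus $m_N(T)-\mathcal T_Tm_N(0)$ is a precompact sequence in $C[0,1]$, all of whose coefficients tend to zero. □

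Because $Q$ need not be Markov, conditioning upgrades this to an exponential bound.

**Proposition 4.2.** — *Given an integer $T\ge1$ and $L,\delta>0$, there is $c>0$ such that, whenever $1/c\le K\le c\sqrt N$ and $\|d\mu/d\Pi\|_{L^2(\Pi)}\le e^{LK^2}$, the chain of sweeps started from $\mu$ satisfies*
$$\mathbb P\big(\|\hat X_{TN^2}-\mathcal T_T\hat X_0\|>\delta R\big)\le e^{-cK^2}.$$

*Proof.* — Otherwise there is a sequence with $1\ll K\ll\sqrt N$ along which the event has probability $e^{-o(K^2)}$. Let $\delta'>0$. Apply (2.3) to $[0,N]$ and to a fine fixed subdivision of it. We find a finite set of continuous functions such that $\hat x/R$ is within $\delta'$ of one of them, outside $\Pi$-probability $e^{-(2L+2)K^2}$. By Cauchy–Schwarz the exceptional probability is at most $e^{-K^2}$ under both $\mu$ and $\mu P^{TN^2}$.

Hence there is a subevent of probability $e^{-o(K^2)}$ on which each of $\hat X_0/R$ and $\hat X_{TN^2}/R$ is confined to one ball of radius $\delta'$. Let $Q$ be $\mathbb P_\mu$ conditioned on it. Then $H(\mu_0|\mu)+H(Q|\mathbb P_{\mu_0})=o(K^2)$. The entropy inequality gives $H(\mu_0|\Pi)\le2H(\mu_0|\mu)+2LK^2$.

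By Proposition 4.1, $\|\hat X_{TN^2}-\mathcal T_T\hat X_0\|\le(C\delta'+o(1))R$ on the subevent. For small $\delta'$ this is a contradiction. □

## 5. Analysis of Jovanovski and Madras's chain at large depth

We can now state and prove the main result.

**Theorem 5.1.** — *Assume (A), and let $N\to\infty$. Then $t_{\rm rel}\sim\Lambda(w)$. If $\sqrt N\ll R\ll N\log N$, then for every $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(R,\varepsilon)\sim t_{\rm rel}\log(R/\sqrt N).$$
*The same asymptotics hold for $t_{\rm mix}(x,\varepsilon)$ if $\|x\|\le R$ and either $x$ or $-x$ is at least $-C_0\sqrt N$ everywhere and at least $R/C_0$ for $i/N\in\mathcal J$. Here the constant $C_0$ and the nondegenerate closed interval $\mathcal J\subset(0,1)$ are fixed.*

*Proof.* — It suffices to argue along a subsequence satisfying (4.1). We first show that

$$t_{\rm mix}\sim\lambda_1^{-1}N^2\log K.\tag{5.1}$$

Let $\tau>0$ be small, and let $(Z_n)$ be a stationary copy of the chain, coupled as in (2.1).

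*Upper bound.* Suppose $\|x\|\le R$ with $K_1\le K\le\sqrt N$. By (2.1) and (2.3),
$$\|X_{N^2}\|\le R+\|Z_0\|+\|Z_{N^2}\|\le2R$$
outside probability $Ce^{-cK^2}$. By (2.4), the law of $X_{N^2}$ satisfies the density hypothesis of Proposition 4.2.

Put $q=e^{-(1-\tau)\lambda_1(T+1)}$, and take $T$ large and $\delta=q/2$. By (4.2), for $1/c\le K\le c\sqrt N$, the chain passes from the ball of radius $R$ to that of radius $qR$ in $(T+1)N^2$ sweeps, outside probability $Ce^{-cK^2}$.

Iterate until the radius is at most $K_*\sqrt N$. The total failure probability is arbitrarily small if the constant $K_*$ is large. By (2.7) and Proposition 2.2, a further $O(N^2)$ sweeps suffice for mixing. The total is at most $N^2\log K/((1-\tau)\lambda_1)+O(N^2)$.

If initially $R>cN$, first halve the radius repeatedly by (2.5). This takes $O(NR)=o(N^2\log K)$ sweeps and fails with probability $o(1)$.

*Lower bound.* We treat the case in which $x$ satisfies the stated inequalities; the other is symmetric. Let $\varphi$ be the tent function of height $1$ supported on $\mathcal J$. Put $q=e^{-(1+\tau)\lambda_1T}$. By (4.2), we can choose $T$ so that $\mathcal T_T\varphi\ge2q$ on $\mathcal J$. Let $\delta$ be small, let $c$ be smaller still, and put
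$$R_j=K_j\sqrt N=q^j\min(R/C_0,cN).$$

Let $\mu$ be the law of $Z+R_j\varphi(\cdot/N)$ for an independent $Z\sim\Pi$. This shift multiplies $\xi_k$ by $e^{s_k}$, with $|s_k|\le CR_j/N$. By Cauchy–Schwarz and (2.2) on each half of the indices,
$$\|d\mu/d\Pi\|^2_{L^2(\Pi)}=\Pi\Big(\prod_ke^{\xi_k(e^{s_k}-1)-b_ks_k}\Big)\le Ce^{C\sum s_k^2}\le Ce^{CK_j^2}.$$

Suppose that at time $jTN^2$ the chain is at least $R_j$ on $\mathcal J$. By (2.1), it always satisfies $X_n\ge-C_0\sqrt N-\|Z_0\|-\|Z_n\|$. So, outside probability $Ce^{-cK_j^2}$,
$$X_{jTN^2}\ge Z+R_j\varphi(\cdot/N)-\delta R_j .$$
Apply (2.1), and Proposition 4.2 to $\mu$. Outside a further probability $Ce^{-cK_j^2}$, at time $(j+1)TN^2$ the chain is at least $(2q-C\delta)R_j\ge R_{j+1}$ on $\mathcal J$.

Continue as long as $K_j\ge K_*$. After $N^2\log K/((1+\tau)\lambda_1)-O(N^2)$ sweeps, we still have $\|X\|\ge K_*\sqrt N$ with probability close to $1$. For large $K_*$ this event has $\Pi$-probability close to $0$. This proves (5.1), both for $x$ and for the ball.

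*The relaxation time.* Let $T=\lceil2T_0\rceil$, $n=TN^2$ and $Y=(\hat x,\phi_1)/\sqrt N$. Apply Proposition 4.1 with $K=1$ to chains whose initial densities are bounded by $3$. It shows that $P^nY-e^{-\lambda_1T}Y\to0$ in $L^1(\Pi)$. Fourth moments are bounded, so

$$\|P^nY-e^{-\lambda_1T}Y\|_{L^2(\Pi)}\to0.\tag{5.2}$$

We must show that $Y$ is correlated with a slowest mode. First, $\rho^n\ge c$. Otherwise, along a subsequence, (2.7) would contradict (5.1) for slowly growing $K$.

Bounded increasing functions of the even coordinates span a dense subspace. So one of them, after centering, has spectral mass in $(\rho-N^{-4},\rho]$. Apply a high power of $P$, which preserves monotonicity, and normalize. We obtain an increasing function $f$ of the even coordinates with
$$\Pi(f)=0,\qquad\Pi(f^2)=1,\qquad\|Pf-\rho f\|_{L^2(\Pi)}\le N^{-3}.$$

Put $h=\rho^{-n}P^nf$, so that $h-f\to0$ in $L^2(\Pi)$. Let $\bar h$ be its truncation to $[-1,1]$. By (2.6) with a large fixed $K$, we have $\Pi(f^2;|x|\le K\sqrt N)\ge c$. By (2.4), $h$ is uniformly bounded on that set. Hence $\Pi(f\bar h)\ge c_2>0$ for large $N$.

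Let $\delta,\delta'>0$. By Markov's inequality and (2.3), there are a constant $J$ and a set $\mathcal G$ with $\Pi(\mathcal G)\ge1-\delta$ on which $P^n(f^2)\le2/\delta$ and $\hat x/\sqrt N$ oscillates by at most $\delta'$ over intervals of length $1/J$.

Lemma 2.1 bounds the $\chi^2$-divergence of $P^n(x,\cdot)$ from $P^n(y,\cdot)$ by $C\|x-y\|^2/N$ when $\|x-y\|\le\sqrt N$. Since $|\bar h|\le1$, it follows that for all $x,y\in\mathcal G$,
$$|\bar h(x)-\bar h(y)|\le C_\delta\frac{\|x-y\|}{\sqrt N}\le2C_\delta\delta'+L\,\frac{(|\hat x-\hat y|,\phi_1)}{\sqrt N},$$
where $L$ depends on $\delta$ and $J$ but not on $N$. Choose $\delta'=\delta/(2C_\delta)$, and define
$$g(x)=\min\Big\{1,\ \inf_{y\in\mathcal G}\big[\bar h(y)+L(|\hat x-\hat y|,\phi_1)/\sqrt N\big]\Big\}.$$
Then $|g|\le1$, and $|g-\bar h|\le\delta$ on $\mathcal G$. For small $\delta$, therefore, $\Pi(fg)\ge c_2/2$. Moreover $LY-g$ is increasing.

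The density of $\Pi$ is a product of log-concave functions of the increments, so it is multivariate totally positive of order two. Increasing functions are therefore positively correlated [11]. As in Newman's covariance comparison [13], we conclude that $\Pi(fY)\ge\Pi(fg)/L\ge c_2/(2L)$.

The adjoint of $P^n$ sends $f$ to $E_0P^{n-1}f=\rho^nf+o(1)$ in $L^2(\Pi)$, because $\Pi((E_0f-f)^2)=1-\Pi(fPf)\to0$. Pairing (5.2) with $f$ now gives $\rho^n\to e^{-\lambda_1T}$. Thus $t_{\rm rel}\sim N^2/\lambda_1$.

Finally, $\Lambda(w)$ is the largest eigenvalue of the matrix with entries
$$\frac{V_{\min(i,j)}\,(V_N-V_{\max(i,j)})}{V_N}\,w_j,\qquad V_i=\sum_{k\le i}\psi'(b_k).$$
Divide this matrix by $N^2$. By (4.1), the trace of each of its powers converges to the trace of the same power of $\Gamma$. All eigenvalues are nonnegative, so $\Lambda(w)/N^2\to1/\lambda_1$. □

The weights $w_i$ can be bracketed explicitly.

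**Corollary 5.2.** — *Assume (A). Put $w_i^-=1/(2\psi'(\alpha_i))$ and $w_i^+=\alpha_i/2$. Then*
$$(1-o(1))\Lambda(w^-)\le t_{\rm rel}\le(1+o(1))\Lambda(w^+),\qquad\frac{\Lambda(w^+)}{\Lambda(w^-)}\le1+\frac1{\min_i\alpha_i}.$$

*Proof.* — Along a further subsequence, $w^\pm$ have weak limits $r^\pm$. By (3.2) and (3.5), $r^-\le r\le r^+$. The last paragraph of the preceding proof applies to $w^\pm$, and $1/\lambda_1$ increases with $r$. The second claim follows from $\alpha\psi'(\alpha)\le1+1/\alpha$. □

The next result shows that the mixing time formula fails when $R\gg N\log N$.

**Proposition 5.3.** — *Assume (A) and fix $\varepsilon\in(0,1)$. If $R\ge N\log N$ and $N\to\infty$, then $t_{\rm mix}(R,\varepsilon)$ is of order $NR$.*

*Proof.* — The upper bound is contained in the proof of Theorem 5.1. For the lower bound, let $k$ be the largest even index, and add $R/2$ to coordinates $1,\dots,k-1$ of $Z\sim\Pi$. This multiplies $\xi_1$ and $\xi_k$ by $e^{-R/2}$, so the resulting law $\mu$ satisfies $\mu\le e^{b_+R}\Pi$.

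In $n$ sweeps, $\sum_ix_i$ changes by a signed sum of the new values of $\log G_i$, minus the same sum of the old values. In stationarity each sum has independent terms, the second by time reversal, and their means agree. Let $n=\lfloor cNR\rfloor$ with $c$ small and $N$ large. Bernstein's inequality bounds the probability of a change exceeding $NR/8$ by $e^{-2b_+R}$.

So, under $\mu$, with probability tending to $1$, the chain starts in the ball of radius $R$ and has $\sum_ix_i\ge NR/4$ at time $n$. The latter event has vanishing $\Pi$-probability. □

## 6. A comparison to the rate of Caputo, Labbé and Lacoin

For a bridge with identically distributed increments, the conditional mean of $x_i$ is the average of its neighbors. This is why the gap and cutoff time in [4] do not depend on the increment law. For the odd–even scan of such a bridge, $\sum_{i\text{ even}}\sin(\pi i/N)\,x_i$ is an eigenfunction with eigenvalue $\cos^2(\pi/N)$. The corresponding time scale is $N^2/\pi^2$, as in the Gaussian case.

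Now let all $a_k=a$, and let $|\log z_0|+|\log z_N|=o(N)$, so that $b_k\to a$ uniformly. Let $\mathcal I_\ell(a)$ be the value of $\mathcal I$ for $\ell$ variables of shape $a$. By superadditivity the limit
$$\kappa(a)=\psi'(a)\lim_{\ell\to\infty}\mathcal I_\ell(a)/\ell$$
exists. By (3.5) and (3.6), the limits in (4.1) are $\chi=\psi'(a)$ and $r=\kappa(a)/\psi'(a)$. Theorem 5.1 and (3.2) give

$$t_{\rm rel}\sim\frac{\kappa(a)N^2}{\pi^2},\qquad\frac{\psi'(a)}{2\psi'(2a)}\le\kappa(a)\le a\,\psi'(a).$$

Since $4\psi'(2a)=\psi'(a)+\psi'(a+\tfrac12)<2\psi'(a)$, we have $\kappa(a)>1$ for every $a$. The limiting increments merely alternate between one law and its mirror image, yet this already destroys the universality of the constant. Numerically, $1.27<\kappa(1)<1.65$ and $1.025<\kappa(10)<1.052$.

If also $z_N=1$, the starting point $u=(1,\dots,1)$ has $x_i=-(1-i/N)\log z_0+O(1)$ for $0<i<N$. For $\sqrt N\ll|\log z_0|\ll N$ it satisfies the last hypothesis of Theorem 5.1 with $R=2|\log z_0|$. This proves the example in the Introduction.
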